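\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\pdim}{Pdim}

\title{How much data is necessary to tune dynamic programs?\\
Tight bounds for domain prediction and sequence alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programs in computational biology maximize objectives whose parameters are fitted to solved examples. Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik bounded the number of examples that suffice by bounding the pseudo-dimension of several such algorithm families. We determine, up to constant factors, how far three of their bounds can be improved.

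For the one-parameter algorithm that predicts topologically associating domains on $n$ loci, their bound is $O(n^2)$. We prove that the answer is $\Theta(\log^2 n)$. The lower bound holds for contact matrices with entries in $\{0,1\}$ and within any fixed interval of parameter values. For progressive sequence alignment with $d$ parameters and a guide tree of depth $\eta$, their bound is exponential in $\eta$. For learning a substitution matrix and gap penalties on sufficiently long sequences, we prove that the answer is $\Theta(d\min\{d,\eta\}\log n)$ for every guide tree. For pairwise alignment this is $\Theta(d\log n)$, in place of $O(d^2\log n)$. Our lower bounds apply to every learning procedure, so they also determine the sample complexity of these tasks.
\end{abstract}

\section{Introduction}

Many algorithms in computational biology maximize a score that stands in for biological plausibility. The score has parameters. A common way to choose them is to collect inputs whose correct solutions are known and keep the setting that best reproduces those solutions. Reference solutions are expensive, so one would like to know how many are needed. In the model of Gupta and Roughgarden~\cite{GR17}, examples are drawn independently from an unknown distribution, and a number of examples proportional to the \emph{pseudo-dimension} of the algorithm family is enough.

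Balcan et al.~\cite{BDDKSV} gave a general bound on this quantity. It applies when performance on a single input, viewed as a function of the parameters, splits into simple pieces. Their applications include pairwise sequence alignment, progressive multiple sequence alignment, and the prediction of topologically associating domains (TADs). They proved one lower bound for these algorithms, namely $\Omega(\log n)$ for pairwise alignment in the three-parameter affine-gap model. Outside that model, the true amount of data was left undetermined.

There is a natural guess. An input of size $n$ that contains no large numbers should be able to resolve about $\log n$ bits of each parameter, which suggests a pseudo-dimension of $d\log n$ for $d$ parameters. We show that this guess is right for pairwise alignment. It is wrong for the other two algorithms, for two different reasons.

\subsection{Our contributions}

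Table~\ref{tab:results} lists our bounds. For each row we also show that if $V$ is the entry in the last column, then $\Theta((V+\log(1/\delta))/\epsilon^2)$ examples are necessary and sufficient to find an $\epsilon$-optimal parameter setting with probability $1-\delta$. The lower bounds use the performance measures suggested in~\cite{BDDKSV}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Balcan et al.~\cite{BDDKSV} & This paper\\
\midrule
TAD prediction & $O(n^2)$ & $\Theta(\log^2 n)$\\
Pairwise alignment & $O(d^2\log n)$ & $\Theta(d\log n)$\\
Progressive alignment & $O(d^{\eta+1}n\kappa\log(n\kappa)+d^{\eta+2})$ & $\Theta(d\min\{d,\eta\}\log n)$\\
\bottomrule
\end{tabular}
\caption{Pseudo-dimension bounds. The alignment rows concern substitution matrices over at least five letters and $\kappa$ sequences of length at most $n$, where $d,\kappa\le n^{O(1)}$ and $\min\{d,\eta\}\le n^{1/8}$.}
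\label{tab:results}
\end{table}

\paragraph{Topologically associating domains.}
The algorithm of Filippova et al.~\cite{FPDK} has a single parameter $\rho$, which appears as an exponent. Balcan et al.\ showed that on any input its performance has at most $2n^24^{n^2}$ pieces. We show that the worst-case number is $n^{\Theta(\log n)}$, and that unweighted contact graphs can read $\Omega(\log^2 n)$ independent bits of $\rho$ (Theorem~\ref{thm:tad}). For comparison, an objective that is linear in one parameter, with polynomially bounded integer coefficients, has only polynomially many pieces.

\paragraph{Sequence alignment.}
Progressive alignment passes the result of each pairwise alignment to the next. We show that every level of the guide tree adds $\Theta(d\log n)$ to the pseudo-dimension, and that the growth stops at depth $\Theta(d)$ (Theorem~\ref{thm:align}). Our upper bound covers all features that are counts. In the affine-gap model it is $O(\log(n\kappa))$ for every guide tree, where the earlier bound grows at least linearly with $n$. The progressive alignment bound of~\cite{BDDKSV} also allows arbitrary real-valued features, which we do not treat.

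\paragraph{Proof insights.}
In each lower bound we store a bit string in the digits of the parameters and build an input whose optimal solution reveals one chosen bit. For TADs, we first do this with a longest-path problem whose weights have $O(\log^2n)$ bits. We then have to produce such weights from a binary matrix. Domains of lengths $2W,4W,8W,\dots$ are discounted by successive powers of $2^{-\rho}$, so a chain of $O(\log n)$ domains evaluates a polynomial and acts as one high-precision number. We set the polynomial's coefficients by flipping the entries of a checkerboard matrix along small crosses. For alignment, we use the consensus sequence as a tape. Each round reads the digits found so far, computes the next digit, and writes it down.

\subsection{Additional related research}

\paragraph{Lower bounds for data-driven algorithm design.}
Balcan, Nagarajan, Vitercik, and White~\cite{BNVW} proved tight bounds for several families of clustering and rounding algorithms. More recent lower bounds concern general piecewise-polynomial training objectives~\cite{LNN,NN} and the tuning of gradient descent~\cite{Sharma}. Those recent bounds are free to design the objective within a broad class. Here the algorithm is fixed and we control only a binary matrix or a few strings. We know of no earlier work that determines the entries of Table~\ref{tab:results}. Digit extraction, and the level-by-level counting in Section~\ref{sec:align_upper}, come from the VC theory of neural networks~\cite{BMM,BHLM}.

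\paragraph{Parametric shortest paths.}
Gusfield~\cite{Gusfield} showed that a shortest path changes $n^{O(\log n)}$ times when edge weights are linear in a parameter, and Gajjar and Radhakrishnan~\cite{GaRa} extended the argument to polynomial weights. Our TAD upper bound adapts this divide-and-conquer argument. Carstensen~\cite{Carstensen} proved the matching lower bound for paths. Mulmuley and Shah~\cite{MS} obtained it with weights of $O(\log^3n)$ bits, as did~\cite{GaRa} for planar graphs. Lemma~\ref{lem:reader} rearranges their recursion. It keeps their ideas of storing a sum of digits in the current vertex and cancelling unwanted terms with a second copy. We give a full proof because our simulation can afford only $O(\log^2n)$ bits.

\paragraph{Parametric alignment.}
Pachter and Sturmfels~\cite{PS} bounded the number of optimal alignments by counting vertices of lattice polytopes; see~\cite{MW} for recent bounds of this kind. Elizalde and Woods~\cite{EW} used Minkowski sums~\cite{GS} to show that, for fixed $d$, a graphical model of size $n$ has $O(n^{d(d-1)})$ inference functions, and that this is tight for some models. Our alignment upper bound uses the same tools, and its $d^2$ term is essentially their observation.

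\section{Notation and problem statement}\label{sec:prelim}

Logarithms are base two, $[m]=\{1,\dots,m\}$, and $x=y\pm z$ means $|x-y|\le z$.

A problem instance $x$ consists of an input and a reference solution. For each parameter setting $\rho\in\cP$, the utility $u_\rho(x)\in[0,1]$ is a function of the instance and of the algorithm's output. We write $\cU=\{u_\rho\mid\rho\in\cP\}$. The pseudo-dimension $\pdim(\cU)$ is the largest $N$ for which there are instances $x_1,\dots,x_N$ and thresholds $z_1,\dots,z_N$ such that the inequalities $u_\rho(x_i)>z_i$ take all $2^N$ combinations of truth values as $\rho$ varies.

The \emph{sample complexity} is the least number of independent examples from which some learner, for every distribution over instances, finds with probability at least $1-\delta$ a setting in $\cP$ whose expected utility is within $\epsilon$ of the supremum. We take $\epsilon$ and $\delta$ to be below a small absolute constant. By uniform convergence~\cite{LLS}, the sample complexity is
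\begin{equation}\label{eq:upper}
O\left(\frac{\pdim(\cU)+\log(1/\delta)}{\epsilon^2}\right).
\end{equation}

Our upper bounds use the tie-breaking assumption of~\cite{BDDKSV}: on a given input, the solution that a dynamic program returns depends on $\rho$ only through the set of optimal solutions. Our lower bounds hold no matter which optimal solution is returned.

\section{Lower bounds for data-driven algorithm design}\label{sec:general}

Large pseudo-dimension does not by itself make learning hard, since the utilities may cross their thresholds by tiny amounts. We therefore establish a stronger property.

\begin{definition}\label{def:encode}
The class $\cU$ \emph{encodes $V$ bits} if there are a number $\gamma\in[\frac12,1]$ and instances $x_v^0,x_v^1$ for $v\in[V]$ such that:
\begin{enumerate}
\item $u_\rho(x_v^0)+u_\rho(x_v^1)\le\gamma$ for all $\rho\in\cP$ and all $v$;
\item for every $f\in\{0,1\}^V$, some $\rho\in\cP$ has $u_\rho(x_v^{f_v})=\gamma$ for all $v$.
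\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:encode}
If $\cU$ encodes $V\ge1$ bits, then $\pdim(\cU)\ge V$ and the sample complexity is $\Omega((V+\log(1/\delta))/\epsilon^2)$.
\end{lemma}

\begin{proof}
The instances $x_1^1,\dots,x_V^1$ are shattered with thresholds $\gamma/2$.\footnote{In our constructions these instances can be given distinct inputs, by increasing $W$ in Section~\ref{sec:simulate} or adding blank sites in Section~\ref{sec:align_lower}. So the pseudo-dimension bounds also hold if the reference must be a function of the input.}

For the second statement, consider a distribution that gives probability $p_{v,f}$ to each labeled example $(v,f)\in[V]\times\{0,1\}$. Replace each sampled $(v,f)$ by $x_v^f$ and run the learner to obtain $\rho$. Let the classifier $h$ assign to $v$ a label $f$ that maximizes $u_\rho(x_v^f)$. The best expected utility is $\gamma\sum_v\max_fp_{v,f}$. If $f$ is the more likely label of $v$, then the first condition shows that $v$ contributes at least
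\[
\bigl(\gamma-u_\rho(x_v^f)\bigr)(p_{v,f}-p_{v,1-f})
\]
to the shortfall of $\rho$. When $h(v)\ne f$, the first factor is at least $\gamma/2\ge1/4$. So if $\rho$ is $\epsilon$-optimal, the error of $h$ is within $4\epsilon$ of the best classifier on $[V]$. Agnostic learning of a class of VC-dimension $V$ to this accuracy requires $\Omega((V+\log(1/\delta))/\epsilon^2)$ examples~\cite[Theorem 5.2]{AB}.
\end{proof}

Both of our constructions store bits in the same way. Given an integer $k\ge1$, let $b=2^k$ and $B=4b$. For a finite string $a=(a_1,a_2,\dots)$ of \emph{digits} in $\{0,\dots,b-1\}$, define
\[
\lambda(a)=\sum_ia_iB^{-i}\in[0,1]
\qquad\text{and}\qquad
\theta_j=B^j\lambda(a)-\sum_{i<j}a_iB^{j-i}.
\]

\begin{lemma}\label{lem:digit}
Over the integers, $r\mapsto4r\theta_j-2r^2$ is maximized at $r=a_j$, and every other value is smaller by at least $1$.
\end{lemma}

\begin{proof}
The function equals $2\theta_j^2-2(r-\theta_j)^2$, and $0\le\theta_j-a_j\le\frac{b-1}{B-1}\le\frac14$. The margin is at least $2(\frac9{16}-\frac1{16})=1$.
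\end{proof}

\section{Prediction of topologically associating domains}\label{sec:tad}

The input is a symmetric contact matrix $M$ indexed by loci $0,\dots,n-1$. An \emph{interval} $I=[i,j]$ has $i<j$ and length $|I|=j-i$. A \emph{TAD set} is a set of pairwise disjoint intervals. Define
\[
S([i,j])=\sum_{i\le p<q\le j}M_{pq},
\qquad
c(I)=S(I)-\frac1{n-|I|}\sum_{J:\,|J|=|I|}S(J).
\]
The algorithm of~\cite{FPDK}, as formulated in~\cite{BDDKSV}, returns a TAD set $T$ that maximizes
\[
\sum_{I\in T}\frac{c(I)}{|I|^{\rho}}.
\]
Given a nonempty reference TAD set $T^*$, the \emph{precision} of $T$ is $|T\cap T^*|/|T|$ (or $0$ if $T$ is empty), and its \emph{recall} is $|T\cap T^*|/|T^*|$. Precision is the utility suggested in~\cite{BDDKSV}.

\begin{theorem}\label{thm:tad}
Let $\cU$ be the class of utility functions of this algorithm on inputs with at most $n$ loci.
\begin{enumerate}
\item For every utility and every $\cP\subseteq\R$, $\pdim(\cU)=O(\log^2n)$.
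\item Let $\cP\subset[0,\infty)$ be a fixed bounded interval of positive length, and let the utility be precision or recall. Then $\cU$ encodes $\Omega(\log^2n)$ bits, even if all contact matrices have entries in $\{0,1\}$. For recall, $\cP$ may be unbounded.
\end{enumerate}
In the setting of the second part, the sample complexity is $\Theta((\log^2n+\log(1/\delta))/\epsilon^2)$. For both utilities, $\pdim(\cU)=\Theta(\log^2n)$ on every parameter set that contains such an interval, including $[0,\infty)$.
\end{theorem}

The last two statements follow from the two parts, Equation~\eqref{eq:upper}, and Lemma~\ref{lem:encode}. We prove the first part in Section~\ref{sec:tad_upper}. The second has two steps:
\begin{enumerate}
\item In Section~\ref{sec:reader}, we build graphs of size $2^{O(k)}$ whose heaviest paths reveal any one of the $k^2$ bits of a $k$-digit string.
\item In Section~\ref{sec:simulate}, we simulate these graphs by binary contact matrices of size $2^{O(k)}$.
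\end{enumerate}

\subsection{Upper bound}\label{sec:tad_upper}

\begin{proof}[Proof of Theorem~\ref{thm:tad}, part 1]
Let $\Pi(m)$ be the least number with the following property. For any real scores $c(I)$ on at most $m$ loci, we can cut $\R$ at finitely many points into at most $\Pi(m)$ open pieces, on each of which the set of optimal TAD sets is constant. Clearly $\Pi(1)=1$.

Split $m\ge2$ loci into two halves of at most $\lceil m/2\rceil$ loci each. Overlay the cuts for all prefixes of the left half and all suffixes of the right half. This gives at most $m\,\Pi(\lceil m/2\rceil)$ pieces. Now group the TAD sets according to which of their intervals, if any, meets both halves. There are at most $m^2$ groups. Optimizing within a group means optimizing separately over one prefix and one suffix. So on each piece of the overlay, every group has a fixed set of best members, and their value has the form $\sum_{\ell=1}^{m-1}\alpha_\ell\ell^{-\rho}$.

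By Lemma~\ref{lem:zeros}, two such functions are identical or agree at no more than $m-2$ points. Cutting at these points for all pairs of groups divides each piece into at most $m^5$ parts, on which the optimal TAD sets are constant. Therefore $\Pi(m)\le m^6\,\Pi(\lceil m/2\rceil)$, and $\Pi(n)\le n^{6\lceil\log n\rceil}$.

Counting the cut points as well, $N$ instances have at most $2N\Pi(n)$ joint outputs. If they are shattered, then $2^N\le2N\Pi(n)$, so $N=O(\log^2n)$.
\end{proof}

\subsection{Graphs that read digits}\label{sec:reader}

A \emph{program} of length $L$ is a list of integer triples $(\alpha_t,\beta_t,\omega_t)$, one for each step $t\in[L]$. A \emph{run} is a vector of choices $\vec r\in\{0,\dots,b-1\}^L$. The program has a register that starts at a value $h$ and equals $h_t=h+r_1+\dots+r_{t-1}$ before step $t$. The value of the run is
\[
F(\vec r,h,\lambda)=\sum_{t=1}^Lr_t(\alpha_tr_t+\beta_t\lambda+\omega_th_t).
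\]
Let $H=3^kb$. We call the starting value $h$ \emph{admissible} if it is an integer in $[0,H-bL]$.

\begin{lemma}\label{lem:reader}
For each $j\in[k]$ there is a program $R_j$ of length $3^{j-1}$, with one marked step and coefficients of absolute value $2^{O(k^2)}$, such that the following holds. For every $a\in\{0,\dots,b-1\}^k$ there is a run $\vec r^{\,*}$ that chooses $a_j$ at the marked step and satisfies, for $\lambda=\lambda(a)$:
\begin{enumerate}
\item $F(\vec r^{\,*},h,\lambda)$ is the same for all admissible $h$;
\item $F(\vec r,h,\lambda)\le F(\vec r^{\,*},h,\lambda)-1$ for all admissible $h$ and all $\vec r\ne\vec r^{\,*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j$. Let $Z=32BbH$. For $i<j$, form the blocks $R_i^+$ and $R_i^-$ from $R_i$ as follows. First multiply all coefficients by $Z^{j-i}$. Then add $4B^{j-i}$ (for $R_i^+$) or $-4B^{j-i}$ (for $R_i^-$) to the coefficient $\omega$ of the marked step. Define $R_j$ as the concatenation
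\[
R_{j-1}^+,\ \dots,\ R_1^+,\ \star,\ R_1^-,\ \dots,\ R_{j-1}^-,
\]
where $\star$ is the single step $(-2,4B^j,0)$. This is the marked step of $R_j$, and for $j=1$ it is the whole program. The length is $1+2\sum_{i<j}3^{i-1}=3^{j-1}$. The coefficients are at most $(2Z)^j=2^{O(k^2)}$ in absolute value, since $Z^{j-i}(2Z)^i+4B^{j-i}\le(2Z)^j$.

If $h$ is admissible for $R_j$, then in every run each block starts from a value that is admissible for that block. Let $r$ be the choice at $\star$. Let $F_i^\pm$ be the value that the unmodified program $R_i$ gives to the part of the run in block $R_i^\pm$. Let $r_i^\pm$ and $h_i^\pm$ be the choice and the register at that block's marked step. Then
\begin{equation}\label{eq:value}
F=4B^j\lambda r-2r^2+\sum_{i<j}Z^{j-i}(F_i^++F_i^-)+4\sum_{i<j}B^{j-i}(r_i^+h_i^+-r_i^-h_i^-).
\end{equation}

Call a run \emph{regular} if every block follows the run given by the inductive hypothesis. In a regular run, $F_i^\pm$ depends only on $a$, and $r_i^\pm=a_i$. Moreover, $h_i^--h_i^+$ equals $r$ plus a quantity that depends only on $a$. Hence $F$ equals $4r\theta_j-2r^2$ plus a quantity that depends only on $a$. Let $\vec r^{\,*}$ be the regular run with $r=a_j$. It has the first property, and by Lemma~\ref{lem:digit} it beats every other regular run by at least $1$.

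Now take an irregular run, and let $i$ be the smallest index such that $R_i^+$ or $R_i^-$ deviates. Compare it with the regular run that has the same $r$. By both inductive properties, the first sum in Equation~\eqref{eq:value} is smaller by at least $Z^{j-i}$. In the second sum, a term with index $i'<i$ is unchanged, because it is determined by the choices at $\star$ and in blocks of index at most $i'$. All registers lie in $[0,H]$, so the remaining terms increase $F$ by at most
\[
8bH\sum_{i'=i}^{j-1}B^{j-i'}\le16bHB^{j-i}\le Z^{j-i}/2.
\]
The irregular run is therefore worse by at least $Z^{j-i}/2\ge1$.
\end{proof}

A \emph{layered graph} has a single source in its first vertex layer, a single sink in its last, and edges from each layer to the next. Parallel edges are allowed. A \emph{path} always runs from the source to the sink, and we assume one exists. An \emph{$(L,w,U)$-graph} is a layered graph with at most $L$ layers of edges, at most $w$ vertices and $w$ edges in each layer, and edge weights $A_e+A'_e\lambda$ with $|A_e|,|A'_e|\le U$.

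\begin{cor}\label{cor:graph}
There are $L,w=2^{O(k)}$ and $U=2^{O(k^2)}$ such that for all $j,p\in[k]$, some $(L,w,U)$-graph $G_{j,p}$ has the following properties.
\begin{enumerate}
\item The second half of every path is one of two edge-disjoint \emph{tails}, numbered $0$ and $1$.
\item For $a\in\{0,\dots,b-1\}^k$ and $\lambda=\lambda(a)$, one path outweighs all others by at least $1$. The number of its tail is the $p$-th bit of $a_j$.
\end{enumerate}
\end{cor}

\begin{proof}
Start $R_j$ at $h=0$. A vertex records the step, the register, and a flag. The flag starts at $0$ and is set at the marked step to the $p$-th bit of the choice made there. Each choice $r$ at step $t$ is an edge of weight $r(\alpha_tr+\beta_t\lambda+\omega_th_t)$. After the last step, keep only the flag. Join each of the two resulting vertices to the sink by its own chain of $3^{j-1}$ edges of weight zero. Paths correspond to runs, so Lemma~\ref{lem:reader} gives the claim with $L=3^k$ and $w=2b(H+1)$.
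\end{proof}

\subsection{Simulating graphs by binary contact matrices}\label{sec:simulate}

A binary matrix cannot give a large score to one interval and no score to its neighbors. It can, however, produce a pyramid of scores with its peak at that interval. We identify $[i,j]$ with the point $(i,j)$ and measure distances in the $\ell_\infty$ norm.

\begin{lemma}\label{lem:plant}
Let $\cI$ be a set of intervals with integer heights $g_I\in[C]$. Suppose that their lengths are even and greater than $2C$, and that their pairwise distances are greater than $2C$. Define
\[
\Phi(J)=\sum_{I\in\cI}\max\{0,\ g_I-\|J-I\|_\infty\},
\]
and let $\mu(\ell)$ be the average of $\Phi$ over the intervals of length $\ell$. Then there is a symmetric matrix with entries in $\{0,1\}$ for which $c(J)=\Phi(J)-\mu(|J|)$ for every interval $J$. Moreover, $0\le\mu(\ell)\le4|\cI|C^3/(n-\ell)$.
\end{lemma}

\begin{proof}
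Regard $\Phi$ as a function on $\Z^2$, and write
\[
\Delta\Phi(p,q)=\Phi(p,q)-\Phi(p+1,q)-\Phi(p,q-1)+\Phi(p+1,q-1).
\]
For $0\le p<q<n$, set
\[
M_{pq}=M_{qp}=\bigl((q-p)\bmod2\bigr)+\Delta\Phi(p,q),
\]
and set the diagonal to zero. The pyramid at $I=[i,j]$ is the sum, over $0\le s<g_I$, of the indicators of the squares $[i-s,i+s]\times[j-s,j+s]$. Applying $\Delta$ to one such indicator gives
\begin{align*}
+1&\quad\text{at }(i+s,\,j-s)\text{ and }(i-s-1,\,j+s+1),\\
-1&\quad\text{at }(i+s,\,j+s+1)\text{ and }(i-s-1,\,j-s),
\end{align*}
and zero elsewhere. These positions are distinct over all $s$ and $I$. Since $j-i$ is even, each $+1$ falls where $q-p$ is even and each $-1$ falls where $q-p$ is odd. Hence $M$ is binary.

Because $\Phi(p,q)=0$ for $q\le p$, the sum of $\Delta\Phi(p,q)$ over $i\le p<q\le j$ telescopes to $\Phi(i,j)$. The parity term adds to $S(J)$ an amount that depends only on $|J|$, and this amount cancels in $c(J)$. Finally, the values of each pyramid sum to at most $4C^3$.
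\end{proof}

For the rest of this section, $\cP\subset[0,\infty)$ is a fixed bounded interval of positive length, implied constants may depend on $\cP$, and $k$ is sufficiently large.

\begin{lemma}\label{lem:simulate}
Let $L,w=2^{O(k)}$ and $1\le U=2^{O(k^2)}$. There is a map $\hat\rho:[0,1]\to\cP$ with the following property. For every $(L,w,U)$-graph, there are a binary contact matrix with $2^{O(k)}$ loci and nonempty sets of intervals $T_e$, one for each edge, such that:
\begin{enumerate}
\item the sets $T_e$ have equal size, and no interval belongs to two of them;
\item for every $\rho\in\cP$, every optimal TAD set equals $T_\pi=\bigcup_{e\in\pi}T_e$ for some path $\pi$;
\item if $\pi$ outweighs all other paths by at least $1$ at $\lambda\in[0,1]$, then $T_\pi$ is the only optimal TAD set at $\hat\rho(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define the map, the intervals, and their heights in turn.

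\paragraph{The map.}
Write $\xi=2^{-\rho}$. Fix positive integers $p_0,q_0$ such that $p_0/q_0$ is in the interior of $\{2^{-\rho}\mid\rho\in\cP\}$. Let $Q=2^k$. For $z\in[0,1]$, define $\xi_z$ and $\rho_z=-\log\xi_z$ by
\[
q_0\xi_z-p_0=\frac{1+z}Q.
\]
Since $k$ is large, $\rho_z\in\cP$. The functions $\rho_z$ and $1/\xi_z$, and their first two derivatives in $z$, are $O(1)$. Let $\tau=1/(33LU)$ and $\hat\rho(\lambda)=\rho_{\tau\lambda}$. Let $D$ be the least integer with $Q^{-(D-1)}\le\tau^2$. The bound $U=2^{O(k^2)}$ gives $D=O(k)$.

\paragraph{The intervals.}
Replace each layer of edges by $D+3$ consecutive \emph{stages}, with \emph{levels} $0,1,2,\dots,D+1,0$. Let $m$ be the total number of stages and $\ell_s$ the level of stage $s$. Define
\begin{gather*}
\zeta=2^{-(D+1)\sup\cP},\qquad Y=2Q^2(D+1)(p_0+q_0)^D,\qquad K_1=3m(Y+1),\\
K_0=3m(K_1w+Y+1)\lceil1/\zeta\rceil,\qquad C=2K_0,\qquad W=C^7.
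\end{gather*}
Any larger even $W$ of size $2^{O(k)}$ would also work. Note that $C=2^{O(k)}$, that $C\ge\max\{m,w,Q,1/\zeta\}$, and that $\zeta\le\xi^{\ell_s}\le1$ for every stage and every $\rho\in\cP$.

Let $t_0=0$ and $t_s=t_{s-1}+2^{\ell_s}W+1$. The matrix will have $n=t_m=2^{O(k)}$ loci. For $x,x'\in\{0,\dots,w-1\}$, define
\[
I_s(x,x')=[\,t_{s-1}+3Cx,\ \ t_s+3Cx'-1\,].
\]
Its length is the even number $2^{\ell_s}W+3C(x'-x)$.

Number the vertices of each layer from $0$, and do the same for the edges. In particular, the source and the sink have number $0$. Suppose edge $e$ has number $x$ and goes from the vertex numbered $x^-$ to the vertex numbered $x^+$. Then $T_e$ contains one interval from each stage of its layer:
\[
I_s(x^-,x)\text{ in the first stage},\qquad
I_s(x,x)\text{ in each middle stage},\qquad
I_s(x,x^+)\text{ in the last stage}.
\]
We call the first and last of these \emph{connectors}. Let $\cI=\bigcup_eT_e$. The first property of the lemma holds, $|\cI|\le mw$, and any two intervals from the same stage overlap.

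\paragraph{The heights.}
A connector $I_s(x,x')$ gets height $K_0+K_1(x'-x)$. The middle interval of level $\ell$ in $T_e$ gets height $K_0+\nu_{e,\ell}$, where the integers $\nu_{e,\ell}\in[-Y,Y]$ are chosen in Claim~\ref{claim:weights}. All heights lie in $[C]$. Distinct \emph{grid points} $t_s+3Cx$ are at least $3C$ apart, so Lemma~\ref{lem:plant} applies and gives the matrix.

Multiplying the objective by $W^\rho$ does not change its maximizers, so we call $c(J)(|J|/W)^{-\rho}$ the \emph{weight} of $J$. If $\Phi(J)=0$, this weight is at most zero. Otherwise, $J$ is at distance less than $C$ from a unique member of $\cI$, say of level $\ell$. Then $|J|=2^\ell W(1+O(C^{-5}))$. There are at least two other stages, so $n-|J|\ge W$ and $\mu(|J|)\le4C^{-2}$. Therefore, uniformly over $\rho\in\cP$,
\begin{equation}\label{eq:weight}
\text{weight of }J=\Phi(J)\xi^\ell+O(C^{-2})=\Phi(J)\xi^\ell\pm\zeta/3.
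\end{equation}

\begin{claim}\label{claim:paths}
For every choice of the $\nu_{e,\ell}$ and every $\rho\in\cP$, each optimal TAD set is $T_\pi$ for some path $\pi$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:paths}]
Each $T_\pi$ is a TAD set that covers all loci. Let $T$ be optimal, and obtain $T'$ by deleting the intervals with $\Phi=0$. Then $T'$ is also optimal.

Consider replacing each $J\in T'$ by the nearby member of $\cI$. This rounds each left endpoint, and each right endpoint plus one, to the nearest grid point. Rounding is monotone, so the intervals remain disjoint. An interval that moves gains at least $1$ in $\Phi$, so it gains weight by Equation~\eqref{eq:weight}. By optimality no interval moves, and $T'\subseteq\cI$.

The set $T'$ has at most one interval in each stage. Every interval of $\cI$ in stage $s$ has weight $K_0\xi^{\ell_s}\pm(K_1w+Y+1)$. If $T'$ missed a stage, any $T_\pi$ would beat it by at least $K_0\zeta-2m(K_1w+Y+1)>0$. Thus $T'=\{I_s(x_s,x'_s)\mid s\in[m]\}$, where $x_1=x'_m=0$. Disjointness gives $x'_s\le x_{s+1}$. Connectors have level $0$ and middle intervals have $x_s=x'_s$, so the weight of $T'$ is
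\[
K_0\sum_{s=1}^m\xi^{\ell_s}-K_1\sum_{s=1}^{m-1}(x_{s+1}-x'_s)\pm m(Y+1).
\]
The same formula holds for every $T_\pi$, with the second sum equal to zero. Since $K_1>2m(Y+1)$, optimality forces $x_{s+1}=x'_s$ for all $s$. This means that $T'=T_\pi$ for some path $\pi$. As $T'$ covers all loci, $T=T'$.
\end{proof}

\begin{claim}\label{claim:weights}
The $\nu_{e,\ell}$ can be chosen so that for every $\lambda\in[0,1]$, the weight of $T_\pi$ at $\rho=\hat\rho(\lambda)$ equals a quantity independent of $\pi$ plus
\[
\frac{\xi\tau}U\Bigl(\sum_{e\in\pi}(A_e+A'_e\lambda)\pm\frac13\Bigr).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:weights}]
The weight of $T_e$ is exactly
\begin{equation}\label{eq:edge}
2K_0+K_1(x^+-x^-)+\sum_{\ell=1}^{D+1}\bigl(K_0-\mu(2^\ell W)\bigr)\xi^\ell
+\phi_e(\rho)+\sum_{\ell=1}^{D+1}\nu_{e,\ell}\,\xi^\ell,
\end{equation}
where $\phi_e(\rho)$ is the sum, over the two connectors $I$ of $e$, of
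\[
\bigl(g_I-\mu(|I|)\bigr)(|I|/W)^{-\rho}-g_I.
\]
Along a path, the second term of Equation~\eqref{eq:edge} telescopes to zero. The first and third terms are the same for all edges. So only the last two terms distinguish one path from another.

The pyramids of the middle intervals are supported on lengths at least $2W-2C$, which exceeds the length of every connector. Hence $\phi_e$ does not depend on any of the integers $\nu_{e',\ell}$, and we may use them to cancel it. For a connector $I$ we have $g_I\le C$, $\mu(|I|)=O(C^{-2})$, and $\log(|I|/W)=O(C^{-5})$. So $z\mapsto\phi_e(\rho_z)/\xi_z$ and its first two derivatives are $O(C^{-2})$ on $[0,1]$, and in particular at most $1$ in absolute value. We can therefore apply Lemma~\ref{lem:approx} to
\[
\psi_e(z)=\frac{\tau A_e+zA'_e}U-\frac{\phi_e(\rho_z)}{\xi_z}.
\]
It gives an integer polynomial $\Psi_e$ of degree at most $D$, with coefficients at most $2Q^2$ in absolute value, such that $\Psi_e(q_0\xi_z-p_0)=\psi_e(z)\pm11\tau^2$ for $z\in[0,\tau]$. Define the $\nu_{e,\ell}$ by the polynomial identity
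\[
\sum_{\ell=1}^{D+1}\nu_{e,\ell}\,\xi^{\ell}=\xi\,\Psi_e(q_0\xi-p_0).
\]
They are integers of absolute value at most $Y$. At $z=\tau\lambda$, the last two terms of Equation~\eqref{eq:edge} sum to
\[
\frac{\xi\tau}U\bigl(A_e+A'_e\lambda\pm11U\tau\bigr).
\]
A path has at most $L$ edges and $11LU\tau=1/3$, which proves the claim.
\end{proof}

Claim~\ref{claim:paths} is the second property of the lemma. Together with Claim~\ref{claim:weights}, it gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tad}, part 2]
Apply Lemma~\ref{lem:simulate} to each graph $G_{j,p}$ of Corollary~\ref{cor:graph}. The map $\hat\rho$ is the same for all of them. For $f\in\{0,1\}$, let the instance $x_{j,p}^f$ consist of the resulting matrix and the reference $\bigcup_eT_e$, where $e$ ranges over tail $f$.

For every $\rho\in\cP$, the output is some $T_\pi$. If $\pi$ uses tail $f$, the output has precision $1/2$ and recall $1$ on $x_{j,p}^f$, and both are zero on $x_{j,p}^{1-f}$. At $\rho=\hat\rho(\lambda(a))$, the tail is given by the $p$-th bit of $a_j$. Since $a$ is arbitrary, $\cU$ encodes $k^2$ bits, with $\gamma=1/2$ for precision and $\gamma=1$ for recall. The matrices have $2^{O(k)}$ loci, so we may take $k=\Omega(\log n)$.

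If $\cP$ is unbounded, use the construction for a bounded subinterval. The intervals of the two references overlap in pairs, stage by stage. Hence the two recalls of any TAD set sum to at most $1$, and Definition~\ref{def:encode} still holds for recall.
\end{proof}

As $\lambda(a)$ increases through its $2^{k^2}$ values, the lowest bit of $a_k$ alternates, and $\hat\rho$ is monotone. So the utility on a single binary matrix can jump by a constant $n^{\Omega(\log n)}$ times. This shows that the bound on $\Pi(n)$ is tight up to the constant in the exponent.

\section{Sequence alignment}\label{sec:align}

An alignment of two sequences over an alphabet $\Sigma$ writes them in two rows of equal length by inserting gap characters, with no column made of gap characters only. A column that contains a gap character is an \emph{indel}, and a maximal run of gap characters in a row is a \emph{gap}. Each alignment has $d$ numerical features, and the pairwise algorithm maximizes the inner product of the feature vector with $\rho\in\R^d$.

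We call the features \emph{counts} if they are integers between zero and the total length of the two sequences. The affine-gap model, which counts matches, mismatches, indels, and gaps, is one example. Another is the \emph{substitution model}. It counts indels, gaps, and, for each unordered pair of possibly equal letters, the columns that contain that pair. In this model $d=\binom{|\Sigma|+1}2+2$.

Progressive alignment, in the form analyzed in~\cite{BDDKSV}, places $\kappa$ sequences at the leaves of a binary guide tree of depth $\eta\ge1$. The \emph{consensus} of a leaf is its sequence. At an internal node, the pairwise algorithm aligns the consensus sequences of the two children. The node's consensus keeps one letter from each column. If a column holds two different letters, it keeps the larger one under a fixed order on $\Sigma$. Composing these alignments gives the output, in which two letters share a column exactly when they are carried to the same column at the root. Pairwise alignment is the case $\eta=1$. The \emph{Q score} is the fraction of the letter pairs sharing a column in the reference that also share a column in the output.

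\begin{theorem}\label{thm:align}
Fix any guide tree with $\kappa$ leaves and depth $\eta$. Let $\cU$ be the class of utility functions of progressive alignment on sequences of length at most $n$, with $\cP=\R^d$.
\begin{enumerate}
\item If the features are counts, then for every utility, $\pdim(\cU)=O(d\min\{d,\eta\}\log(dn\kappa))$.
\item Consider the substitution model with $|\Sigma|\ge5$ and the Q score. If $n$ exceeds an absolute constant and $n\ge\min\{d,\eta\}^8$, then $\cU$ encodes $\Omega(d\min\{d,\eta\}\log n)$ bits.
\end{enumerate}
In the setting of the second part, if also $d,\kappa\le n^{O(1)}$, then $\pdim(\cU)=\Theta(d\min\{d,\eta\}\log n)$ and the sample complexity bound in Equation~\eqref{eq:upper} is tight.
\end{theorem}

\subsection{Upper bound}\label{sec:align_upper}

\begin{proof}[Proof of Theorem~\ref{thm:align}, part 1]
Fix $N$ shattered instances. We count their joint outputs in two ways.

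First, process the internal nodes in order of height. Suppose the alignments at all lower nodes of all instances are fixed. Each node $v$ of the current height, in each instance, then has a fixed pair of input sequences. Let $P_v$ be the convex hull of the feature vectors of their alignments, and let $P$ be the Minkowski sum of all these polytopes. Nodes of equal height have disjoint sets of leaves, so $P$ lies in $[0,Nn\kappa]^d$. Its vertices are integer points.

A sum of points, one from each $P_v$, maximizes $\rho$ over $P$ exactly when every summand maximizes $\rho$ over its own polytope. So the optimal face of $P$ determines the optimal face of every $P_v$, and hence all alignments returned at this height. The relative interior of each nonempty face of $P$ contains an average of $d+1$ vertices: take vertices that affinely span the face, repeating some if necessary. Relative interiors of distinct faces are disjoint, so $P$ has at most $((d+1)Nn\kappa+1)^d$ nonempty faces. Multiplying over the $\eta$ heights gives
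\[
2^N\le((d+1)Nn\kappa+1)^{d\eta}.
\]
Since $\eta<\kappa$, this implies $N=O(d\eta\log(dn\kappa))$.

Second, every comparison between two alignments, at any node of any instance, is the sign of $\rho\cdot y$ for some $y\in\{-n\kappa,\dots,n\kappa\}^d$. There are $m=(2n\kappa+1)^d$ such vectors, and $m$ linear functions on $\R^d$ have at most $(2m+1)^d$ sign patterns. So $N=O(d^2\log(n\kappa))$.
\end{proof}

\subsection{Lower bound}\label{sec:align_lower}

\begin{proof}[Proof of Theorem~\ref{thm:align}, part 2]
We describe the parameter settings, then the sequences, and then the behavior of the algorithm.

\paragraph{The parameter settings.}
Let $\sigma=\lfloor(|\Sigma|-1)/2\rfloor\ge2$. Call the $\sigma$ smallest letters \emph{probes}, the next letter the \emph{blank}, and the $\sigma$ largest letters \emph{marks}. A \emph{channel} is a pair consisting of a mark and a probe. There are $\sigma^2=\Theta(d)$ channels, each with its own parameter. Let
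\[
t=\min\bigl\{\eta,\lfloor(\sigma^2-1)/2\rfloor\bigr\}=\Theta(\min\{d,\eta\}),
\]
and let $b=2^k$ and $B=4b$, with $k$ chosen at the end. We use the following settings.
\begin{itemize}
\item One \emph{control} channel has value $K=3n$.
\item For each $i\in[t]$, \emph{unit} channel $i$ has value $-B^{-i}$.
\item Each of the other $\sigma^2-1-t=\Theta(d)$ channels is a \emph{data} channel. It has value $\lambda(a)$ for its own string $a\in\{0,\dots,b-1\}^t$.
\item The indel parameter is $-3nK$, and all remaining parameters are zero.
\end{itemize}
These settings store $V=(\sigma^2-1-t)tk$ independent bits. Fix a data channel with string $a$, an index $j\in[t]$, and a position $p\in[k]$. We construct an input, independent of $a$, that reveals the $p$-th bit of $a_j$.

\paragraph{Shifts.}
The numbers $x+2tb\,x^2$ for $0\le x<tb$ are smaller than $\Lambda=3(tb)^3$, and their nonzero differences are all distinct. Indeed, the difference for a pair $x\ne x'$ determines $x-x'$ by reduction modulo $2tb$, and then it determines $x+x'$. Assign distinct numbers $s(i,r)$ from this set to the pairs $(i,r)\in[j]\times\{0,\dots,b-1\}$. Do this so that, for some $s^*\in[\Lambda]$,
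\begin{equation}\label{eq:split}
s(j,r)\ge s^*\quad\text{if and only if the $p$-th bit of $r$ is }1.
\end{equation}

\paragraph{The sequences.}
We build a \emph{tape} and $j$ \emph{instructions}. All are divided into the same list of \emph{sites}, each with cells $0,\dots,2\Lambda$. The tape has $\Lambda$ further blanks at its end. Every cell is blank unless we say otherwise. The marks and probes in a site belong to a single channel, which is the control channel unless another is named. From left to right, the sites are as follows.
\begin{enumerate}
\item \emph{Left guards}, one for each $c\in[\Lambda]$. The tape has marks in cells $c,\dots,\Lambda$, and every instruction has a probe in cell $0$.
\item \emph{Work sites}, of three kinds.
\begin{enumerate}
\item For each $i\in[j]$, one \emph{selector}. The tape has marks in the cells $s(i,r)$ for all $r$, and instruction $i$ has a probe in cell $0$.
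\item For each $(i,r)$, there are $2r$ sites on the chosen data channel and $r^2$ sites on unit channel $i$. In each, the tape has a mark in cell $s(i,r)$ and instruction $i$ has a probe in cell $0$.
\item For each $(i,r)$ and $(i',r')$ with $i'<i$, there are $2rr'$ sites on unit channel $i'$. In each, instruction $i'$ has a mark in cell $s(i,r)$ and instruction $i$ has a probe in cell $s(i',r')$.
\end{enumerate}
\item \emph{Right guards}, one for each $c\in[\Lambda]\setminus\{s^*\}$. The tape has marks in cells $0,\dots,c-1$, and every instruction has a probe in cell $0$.
\item The \emph{output site}. The tape has marks in cells $s^*-1$ and $\Lambda$, and instruction $j$ has a probe in cell $0$.
\item The right guard for $c=s^*$, built like the other right guards.
\end{enumerate}
There are $O((tb)^4)$ sites, so the sequences have length $O((tb)^7)$. We will choose $k$ so that their length is at most $n$.

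Place the tape at a leaf of depth $\eta$. On the way from this leaf to the root, $\eta\ge j$ subtrees are merged in. For $i\le j$, place instruction $i$ at every leaf of the $i$-th subtree. Place a copy of the tape at any remaining leaves. We call the $i$-th merge on this route \emph{round $i$}.

For sequences of length at most $n$, the substitution scores total at most $nK$ in absolute value. So every optimal alignment has the fewest possible indels. In particular, equal sequences are aligned letter by letter, and the consensus of the $i$-th subtree is instruction $i$. When an instruction is aligned with a sequence of the tape's length, each of its positions $x$ is matched with position $x+\mathrm{shift}(x)$. Here the shift is a nondecreasing function with values in $\{0,\dots,\Lambda\}$, and every such function is possible.

The non-blank letters of an instruction lie in cells $0,\dots,\Lambda$, so they land inside their own sites. By the order on $\Sigma$, the new consensus discards the probes and keeps all marks. It is thus the old tape with the instruction's marks written where they landed, and we continue to call it the tape. In a round, a site \emph{pays} its channel's value if it has a probe that lands on a mark, and it pays nothing otherwise.

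\begin{claim}\label{claim:round}
In round $i\le j$, every optimal alignment has shift $s(i,a_i)$ throughout the work sites. In round $j$, the probe of the output site lands on cell $\Lambda$ if the $p$-th bit of $a_j$ is $1$, and on cell $s^*-1$ otherwise.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:round}]
We use induction on $i$. Payments from data and unit channels total at most $n$ in absolute value. Since $K=3n$, an optimal alignment first maximizes the number of control payments.

The left guard for $c$ pays when the shift of its probe is at least $c$. The right guard for $c$ pays when the shift of its probe is less than $c$. The shift is nondecreasing, so at most one of the two pays. One of them does exactly when the shift does not pass from below $c$ to at least $c$ between them. Hence there are at most $\Lambda$ payments from guards, one from the selector, and, in round $j$, one from the output site. An alignment that collects all of these has constant shift on the work sites, and because of the selector this shift is $s(i,r)$ for some $r$.

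Conversely, every $r$ is compatible with collecting all of them. For $i<j$, use shift $s(i,r)$ everywhere. For $i=j$, use shift $s(j,r)$ before the output site. From that site onward, use $s^*-1$ if $s(j,r)<s^*$, and $\Lambda$ otherwise.

It remains to compare the other payments for different values of $r$. Sites of kind (b) pay $2r\lambda(a)-r^2B^{-i}$ in total. Consider a site of kind (c) built for $(i,r_0)$ and $(i',r')$. By induction, its mark was written in cell $s(i,r_0)+s(i',a_{i'})$. Its probe now lands on cell $s(i',r')+s(i,r)$. These cells coincide exactly when
\[
s(i,r_0)-s(i',r')=s(i,r)-s(i',a_{i'}).
\]
Both differences are nonzero, so this happens exactly when $r_0=r$ and $r'=a_{i'}$. The total from data and unit channels is therefore
\[
2r\lambda(a)-r^2B^{-i}-\sum_{i'<i}2ra_{i'}B^{-i'}=B^{-i}(2r\theta_i-r^2).
\]
By Lemma~\ref{lem:digit}, its unique maximizer is $r=a_i$.

In round $j$ the output site pays, so its probe has shift $s^*-1$ or $\Lambda$. The output site and the work sites both lie between the two guards for $s^*$. So the probe's shift is at least $s^*$ exactly when $s(j,a_j)\ge s^*$. Equation~\eqref{eq:split} completes the proof.
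\end{proof}

\paragraph{The references.}
Fix one copy of instruction $j$. For $f\in\{0,1\}$, reference $f$ puts that copy's output probe in a column with a letter from the tape's output site: cell $s^*-1$ if $f=0$, and cell $\Lambda$ if $f=1$. Every other letter has a column to itself.

For any $\rho\in\R^d$, each of the two Q scores is $0$ or $1$. They cannot both be $1$, since a column holds at most one letter of the tape. Merges after round $j$ do not change which of these letters share a column. So under our settings, Claim~\ref{claim:round} shows that the score is $1$ for the reference whose number is the $p$-th bit of $a_j$. Thus $\cU$ encodes $V$ bits with $\gamma=1$.

Finally, $t\le n^{1/8}$, so the lengths $O((tb)^7)$ are at most $n$ for some power of two $b=\Theta(n^{1/56})$. Then $k=\Omega(\log n)$ and $V=\Omega(d\min\{d,\eta\}\log n)$.
\end{proof}

\section{Conclusions}

We determined the pseudo-dimension and the sample complexity of three algorithm families studied by Balcan et al.~\cite{BDDKSV}. Each parameter contributes $\Theta(\log n)$ to the pseudo-dimension in pairwise alignment, $\Theta(\min\{d,\eta\}\log n)$ in progressive alignment, and $\Theta(\log^2n)$ in TAD prediction. In the last two cases, the algorithm derives extra precision from an input that contains no large numbers.

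These are worst-case asymptotic results. Our instances are artificial, and we have not optimized the constants. Any such lower bound must also use finely specified parameters, since settings described by $m$ bits cannot shatter more than $m$ instances. It would be useful to identify properties of real contact matrices under which the TAD bound drops to $O(\log n)$. We also leave open the pseudo-dimension of progressive alignment when the sequences are short compared with $\min\{d,\eta\}$, or when the features are arbitrary real numbers.

\appendix

\section{Helpful lemmas}

The first lemma is classical.

\begin{lemma}\label{lem:zeros}
A function $\rho\mapsto\sum_{\ell=1}^m\alpha_\ell\ell^{-\rho}$ that is not identically zero has at most $m-1$ real zeros.
\end{lemma}

\begin{proof}
We prove this for any $m$ distinct positive bases, by induction on $m$. The case $m=1$ is clear. Otherwise, divide by one of the exponentials and differentiate. If the derivative vanishes identically, the function has no zeros. If not, the derivative has at most $m-2$ zeros, and Rolle's theorem gives the claim.
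\end{proof}

The second lemma supplies the high-precision weights in Claim~\ref{claim:weights}.

\begin{lemma}\label{lem:approx}
Let $Q\ge4$ and $D\ge1$ be integers, and let $\tau\in(0,1]$ satisfy $Q^{-(D-1)}\le\tau^2$. Let $\psi$ be twice differentiable on $[0,\tau]$, with $|\psi(0)|\le2$, $|\psi'(0)|\le2$, and $|\psi''|\le2$. Then there is an integer polynomial $\Psi$ of degree at most $D$, with coefficients at most $2Q^2$ in absolute value, such that
\[
\Psi\Bigl(\frac{1+z}Q\Bigr)=\psi(z)\pm11\tau^2\qquad\text{for all }z\in[0,\tau].
\]
\end{lemma}

\begin{proof}
For $|\alpha|\le4$, write $\alpha=\sum_{i\ge0}d_iQ^{-i}$, where $d_0=\lfloor\alpha\rfloor$ and $d_i\in\{0,\dots,Q-1\}$ for $i\ge1$. Let $E_\alpha(y)=\sum_{i<D}d_iy^i$ and $e_\alpha(z)=E_\alpha((1+z)/Q)$. The coefficients of $E_\alpha$ are at most $Q$ in absolute value. We have $e_\alpha(0)=\alpha\pm\tau^2$ and $0\le e_\alpha'(0)\le(Q-1)\sum_iiQ^{-i}\le2$. On $[0,1]$,
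\[
|e_\alpha'|\le\sum_{i\ge1}i(2/Q)^{i-1}\le4
\qquad\text{and}\qquad
|e_\alpha''|\le\frac1Q\sum_{i\ge2}i(i-1)(2/Q)^{i-2}\le4.
\]
Take $\alpha=\psi(0)$ and $\beta=\psi'(0)-e_\alpha'(0)$, so that $|\beta|\le4$. Define
\[
\Psi(y)=E_\alpha(y)+(Qy-1)E_\beta(y).
\]
Its coefficients are at most $Q^2+2Q\le2Q^2$ in absolute value. The error is $e_\alpha(z)+ze_\beta(z)-\psi(z)$. At $z=0$, its value and its derivative are both at most $\tau^2$ in absolute value. Its second derivative is at most $4+12+2=18$ in absolute value. By Taylor's theorem, the error on $[0,\tau]$ is at most $\tau^2+\tau^3+9\tau^2\le11\tau^2$.
\end{proof}

\end{document}
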